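# Do equity and efficiency determine the population? An inverse location problem with squared Euclidean distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bicriteria model of Ohsawa, Ozaki and Plastria every site in the plane receives two scores: the mean absolute difference of its squared distances to the inhabitants (equity), and their mean (efficiency). We ask whether these scores, known at every site, determine a population with finite second moment. In general they do not. If a density whose Fourier transform has bounded support is overlaid with a fine enough chessboard, the inhabitants of the white squares and those of the black squares produce exactly the same scores everywhere. On the other hand, equity alone determines every finite population of at least four residences in general position. It also distinguishes any two densities that are constant on each of finitely many bounded polygonal zones and zero elsewhere. Two rotationally symmetric populations with the same scores must have the same Fourier transform near the origin. This yields the exact rate of tail decay that rules out such symmetric pairs.

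Subject classification: Facilities planning: continuous location, equity, inverse problems

Area of review: Optimization

## 1 Introduction

Equity objectives have long been part of location analysis: see the surveys by Erkut(1993) and Marsh and Schilling(1994). Ohsawa et al.(2008) showed that one of them, the *sum of absolute differences* $F$, is convex and piecewise linear when applied to squared Euclidean distances. They paired it with the mean squared distance $G$ and constructed the bicriteria plot and the Pareto-sets over a convex polygon. Ohsawa et al.(2007) extended the method to ordered median objectives.

This study runs the model backwards. Knowing the bicriteria plot of every feasible region amounts to knowing $F$ and $G$ at every site. Does this reveal where people live? The function $G$ holds only three numbers, so the question is mainly about how much the equity criterion sees. We admit continuous as well as finite populations, and call two different populations *twins* if they have the same $F$ and the same $G$ on the whole plane. The answer has four parts.

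First, a finite population of $n\ge4$ residences in general position is determined by $F$ alone, among all populations. It can be rebuilt from the weighted lines along which $F$ bends in $O(n^2\log n)$ time.

Second, $F$ distinguishes any two *zonal* populations, those spread uniformly within each of finitely many bounded polygons. No convexity or general position is needed.

Third, twins nevertheless occur arbitrarily close to every population. They can occupy the two colours of a chessboard, with squares as large as 32% of the root mean square radius of the town.

Finally, we identify the source of ambiguity among *monocentric*, i.e. rotationally symmetric, populations. Monocentric twins always agree at low frequencies. For a nondecreasing $\Lambda\ge0$, there are monocentric twins that both integrate $e^{\Lambda(\|\mathbf p\|)}$ if and only if $\int_1^\infty\Lambda(r)r^{-2}dr<\infty$.

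We know of no earlier work on this question, but several inverse problems are close to it. Ash and Bolker(1985) recover the generators of an ordinary Voronoi diagram, and we borrow the use of reflections from that setting. Our lines, however, come without cells or labels. Boutin and Kemper(2004) recover generic point sets from unlabelled distances, and our labelling argument is of the type used by them and by Whitney(1932).

For densities, $F$ turns out to encode a weighted correlation of the density with its mirror images. Without the weight this is essentially the reflective symmetry transform of Podolak et al.(2006). The analogue for translations is the covariogram. Up to translation and point reflection it determines convex polygons (Nagel 1993) and all planar convex bodies (Averkov and Bianchi 2009). In contrast with our second result, it does not determine nonconvex polygons (Gardner et al. 2005). Reversing the sign of an isolated part of a spectrum is a familiar device in phase retrieval: see Grohs et al.(2020). What is new here is that it leaves $F$ unchanged. The tail criterion combines our low-frequency theorem with classical results of Ingham(1934) and Levinson(1940).

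Section 2 treats what can be learned from equity alone. Section 3 uses both criteria, first constructing twins and then analysing the monocentric case. Section 4 states what remains open.

## 2 Single-Objective Identification

### 2.1 The bisector measure

A *population* is a probability measure $\mu$ on $\mathbb R^2$ with finite second moment. Its *equity function* is

$$F_\mu(\mathbf x)\equiv\iint\Big|\,\|\mathbf x-\mathbf p\|^2-\|\mathbf x-\mathbf q\|^2\Big|\,d\mu(\mathbf p)\,d\mu(\mathbf q).$$

For residences $\mathbf p_i$ with weights $\omega_i$ this is the function of Ohsawa et al.(2008).

Write $l(\mathbf u,s)\equiv\{\mathbf p\mid\langle\mathbf p;\mathbf u\rangle=s\}$, where $\mathbf u=(\cos\theta,\sin\theta)$. Lines are measured by $dl\equiv ds\,d\theta$, with $0\le\theta<\pi$. Let $\sigma_l$ be the reflection in $l$, let $d(\mathbf x,l)$ be the distance to $l$, and let $l_{\mathbf{pq}}$ be the perpendicular bisector of $\mathbf p\ne\mathbf q$.

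The integrand above equals $2\|\mathbf p-\mathbf q\|\,d(\mathbf x,l_{\mathbf{pq}})$. Define the *bisector measure* $\beta_\mu$ as the image of $2\|\mathbf p-\mathbf q\|\,d\mu\,d\mu$ under $(\mathbf p,\mathbf q)\mapsto l_{\mathbf{pq}}$. Then

$$F_\mu(\mathbf x)=\int d(\mathbf x,l)\,d\beta_\mu(l).\tag{1}$$

For functions $h,k$ we also define the symmetric bilinear expression

$$A(h,k)(l)\equiv\int d(\mathbf p,l)^2\,h(\mathbf p)\,k(\sigma_l\mathbf p)\,d\mathbf p.\tag{2}$$

**Proposition 1** *$F_\mu=F_\nu$ if and only if $\beta_\mu=\beta_\nu$. If $\mu$ has density $f$, then $d\beta_\mu=16\,A(f,f)\,dl$.*

**Proof** Associate with $l(\mathbf u,s)$ the unit vectors $\pm(\mathbf u,-s)/\sqrt{1+s^2}$ of $\mathbb R^3$, and divide $\sqrt{1+s^2}\,d\beta_\mu$ equally between them. This gives a finite even measure $\rho$ on the sphere, from which $\beta_\mu$ can be recovered. By (1),

$$F_\mu(\mathbf x)=\int|\langle(\mathbf x,1);\mathbf v\rangle|\,d\rho(\mathbf v).$$

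By homogeneity and continuity, $F_\mu$ determines $\int|\langle\mathbf z;\mathbf v\rangle|\,d\rho(\mathbf v)$ for all $\mathbf z\in\mathbb R^3$. These integrals determine a finite even measure, by Aleksandrov's theorem: see Schneider(2014), Section 3.5. The converse is (1).

For the second claim, fix $\mathbf p$ and write $\mathbf q=\sigma_l\mathbf p=\mathbf p+r\mathbf u$, with $r=2(s-\langle\mathbf p;\mathbf u\rangle)$. Then $d\mathbf q=|r|\,dr\,d\theta=4d(\mathbf p,l)\,dl$, and $2\|\mathbf p-\mathbf q\|=4d(\mathbf p,l)$. ∎

### 2.2 Finite populations

Let $\mathbf p_1,\dots,\mathbf p_n$, $n\ge4$, be distinct residences with positive weights. Write $l_{ij}$ for their bisectors and $\sigma_{ij}$ for the corresponding reflections. A *pencil* consists of all lines through one point, or all lines of one direction. The bisectors of three pairs forming a *triangle* $ij,jk,ik$ always lie in a pencil.

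The residences are *in general position* if the bisectors of no other three pairs lie in a pencil. The $l_{ij}$ are then distinct, since two equal lines lie in a pencil with any third.

Almost every configuration is in general position. Indeed, three given bisectors lie in a pencil when a determinant, polynomial in the coordinates, vanishes. Three pairs that are not a triangle form a forest. We can make their bisectors any three prescribed lines, by choosing a generic root in each tree and reflecting successively. So the polynomial is not identically zero.

**Proposition 2** *Let $\mu$ consist of $n\ge4$ residences in general position. If $\nu$ is any population with $F_\nu=F_\mu$, then $\nu=\mu$.*

**Proof** Let $S$ be the support of $\nu$. For distinct $\mathbf p,\mathbf q\in S$, every neighbourhood of $l_{\mathbf{pq}}$ has positive measure under $\beta_\nu=\beta_\mu$. Hence $l_{\mathbf{pq}}=l_{ij}$ for a unique pair $ij$, which we call the *label* of $\mathbf{pq}$. Since $\mathbf q=\sigma_{ij}\mathbf p$, the pairs containing a given $\mathbf p$ have different labels, so $S$ is finite. All $\binom n2\ge6$ labels occur, so $|S|\ge4$.

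Three points of $S$ have three distinct bisectors in a pencil, so their labels form a triangle. The labels of the pairs containing $\mathbf p$ therefore intersect pairwise. Either they share one index $\iota(\mathbf p)$, or there are just three of them and they form a triangle. In the latter case $|S|=4$ and all labels lie in that triangle, which is impossible.

For any three points of $S$, the values of $\iota$ are the three corners of their triangle of labels. Thus $\iota$ is injective and $\mathbf{pq}$ has label $\iota(\mathbf p)\iota(\mathbf q)$. As all labels occur, we can write $S=\{\mathbf q_1,\dots,\mathbf q_n\}$, where $\mathbf q_i$ and $\mathbf q_j$ have bisector $l_{ij}$.

A product of three reflections in lines of a pencil is the reflection in a line of that pencil. For $j=3,4$ let $m_j$ be the axis of $\sigma_{1j}\sigma_{2j}\sigma_{12}$. This product fixes both $\mathbf p_1$ and $\mathbf q_1$. The two pencils are different, and their only common line $l_{12}$ misses $\mathbf p_1$. So $m_3\ne m_4$, which gives $\mathbf q_1=\mathbf p_1$ and $\mathbf q_j=\sigma_{1j}\mathbf q_1=\mathbf p_j$.

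Finally, the mass of $l_{ij}$ is $4\omega_i\omega_j\|\mathbf p_i-\mathbf p_j\|$. This determines the weights through $\omega_i^2=(\omega_i\omega_j)(\omega_i\omega_k)/(\omega_j\omega_k)$. ∎

The proof leads to a procedure whose input is the unlabelled list of lines of $\beta_\mu$ with their masses. Parallel lines are regarded as meeting at infinity.

**Algorithm 1**

Step 1. Call any line $l_{12}$. Sort the others by their intersection with it, and keep the couples that meet it at a common point.

Step 2. Call the lines of one couple $l_{13}$ and $l_{23}$, and repeat Step 1 along $l_{13}$. Apart from $l_{23}$, call the lines kept both times $l_{14},\dots,l_{1n}$.

Step 3. Compute $\mathbf p_1$ as the intersection of $m_3$ and $m_4$, and put $\mathbf p_j=\sigma_{1j}\mathbf p_1$.

Step 4. Obtain the weights from the masses of $l_{23}$ and the $l_{1j}$.

**Proposition 3** *A population of $n\ge4$ residences in general position can be recovered from its bisector measure in $O(n^2\log n)$ time in exact real arithmetic.*

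**Proof** By general position the couples of Step 1 are the $\{l_{1j},l_{2j}\}$, and those of Step 2 are the $\{l_{1j},l_{3j}\}$. So the names are correct after renumbering the residences. The cost is dominated by sorting $O(n^2)$ lines twice. ∎

General position cannot simply be omitted. A population on a circle has the same $F$ as its reflection in the centre, because all bisectors pass through the centre.

Nor are circles the only exceptions. Place weights $v\omega_i$ at $(a_i,1)$ and $(1-v)\omega_i$ at $(a_i,-1)$. At $\mathbf x=(x_1,x_2)$, the second coordinates of two random inhabitants contribute $4x_2$ or $-4x_2$ to the difference of squared distances with probability $v(1-v)$ each, and $0$ otherwise. This is independent of the first coordinates, so replacing $v$ by $1-v$ preserves $F$.

### 2.3 Zonal populations

A population is *zonal* if its density is a finite linear combination of indicator functions of bounded polygons. This is the usual form of census data, and here there are no exceptions. The idea is that $A(f,f)$ is singular whenever the mirror carries a corner onto an edge, so a single corner can be used to read off the edges.

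**Proposition 4** *Two zonal populations with the same equity function are equal.*

**Proof** Let $f,g$ be the densities, and $\mathcal L$ the finite set of lines carrying the sides of their polygons. Vertices and edges will be those of the arrangement of $\mathcal L$. The functions $A(f,f)$ and $A(g,g)$ are continuous, so by Proposition 1 they agree at every line.

*(a) The corner.* Put the origin at a vertex of the convex hull of the support of $f$. Near the origin, $f$ and $g$ are constant on sectors bounded by rays of angles $\alpha_j$. Let $\gamma_j$ be the counterclockwise jump of $f$ across ray $j$, so that $\sum_j\gamma_j=0$. Put

$$C_f(\phi)\equiv\sum_j\gamma_j\tan(\phi-\alpha_j),$$

and define $C_g$ likewise. There are rays with $\gamma_j\ne0$, and they lie within an angle smaller than $\pi$. Their terms have different poles, so $C_f\not\equiv0$.

Let $e$ be an edge on a line $L=\{\langle\mathbf n;\mathbf p\rangle=c\}$, with $\|\mathbf n\|=1$ and $c>0$. Let $[f]_e$ be the jump of $f$ across $e$ in the direction $\mathbf n$. We shall prove that

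$$[f]_e\,C_f\equiv[g]_e\,C_g.\tag{3}$$

*(b) The mirror.* Take $\mathbf y=2s\mathbf u$ in the relative interior of $e$, with $s>0$ and $\|\mathbf u\|=1$. Put $\kappa\equiv\langle\mathbf n;\mathbf u\rangle>0$. The reflection in $l(\mathbf u,s)$ exchanges $\mathbf 0$ and $\mathbf y$, and is given by

$$\sigma\mathbf p=\mathbf p-2\langle\mathbf p;\mathbf u\rangle\mathbf u+(c/\kappa)\mathbf u.$$

For all but finitely many $\mathbf y$ the following hold.

1. No line of $\sigma\mathcal L$ has the direction of a line of $\mathcal L$.
2. If $\mathbf v$ is a vertex and $\sigma\mathbf v\in L'\in\mathcal L$, then $\mathbf v=\mathbf 0$ and $L'=L$.

The first condition excludes finitely many directions $\mathbf u$. For the second, let $L'=\{\langle\mathbf n';\mathbf p\rangle=c'\}$. Then $\sigma\mathbf v\in L'$ means

$$\langle\mathbf n;\mathbf u\rangle\big(\langle\mathbf n';\mathbf v\rangle-c'-2\langle\mathbf v;\mathbf u\rangle\langle\mathbf n';\mathbf u\rangle\big)+c\langle\mathbf n';\mathbf u\rangle=0.$$

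If this trigonometric polynomial vanishes for infinitely many unit vectors $\mathbf u$, it vanishes for all. Choosing $\mathbf u\perp\mathbf n$ shows that we may take $\mathbf n'=\mathbf n$. Dividing by $\langle\mathbf n;\mathbf u\rangle$ then gives $2\langle\mathbf v;\mathbf u\rangle\langle\mathbf n;\mathbf u\rangle=\langle\mathbf n;\mathbf v\rangle-c'+c$ for all $\mathbf u$. The constant on the right must be zero, so $\mathbf v=\mathbf 0$ and $c'=c$.

*(c) The singularity.* Fix such a $\mathbf y$, and for small $\tau$ let $T_f(\tau)\equiv A(f,f)(l(\mathbf u,s+\tau/2))$. The reflection in this shifted line is $\mathbf p\mapsto\sigma(\mathbf p-\tau\mathbf u)$. It preserves the integrand of (2) and reverses the sign of $r\equiv s+\tau/2-\langle\mathbf p;\mathbf u\rangle$.

Choose a smooth $\zeta$ with $\zeta(r)+\zeta(-r)=1$, and $\zeta(r)=1$ for $r\ge s/2$. Then

$$T_f(\tau)=\int2\zeta(r)\,r^2f(\mathbf p)\,f(\sigma(\mathbf p-\tau\mathbf u))\,d\mathbf p.$$

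Split this integral by a fine smooth partition of unity, one member of which equals 1 near the origin. A neighbourhood of $\mathbf y$ contributes nothing, since $\zeta(r)=0$ there.

Near a point other than $\mathbf 0$ and $\mathbf y$, conditions 1 and 2 leave two possibilities. Either one of $f$ and $f\circ\sigma$ is constant, or each jumps across a single line and these lines are transversal. In both cases a substitution $\mathbf p\to\mathbf p+\tau\mathbf z$, with a suitable fixed $\mathbf z$, makes the two discontinuous factors independent of $\tau$. These contributions are therefore smooth in $\tau$.

Near the origin put $\mathbf m\equiv2\kappa\mathbf u-\mathbf n=(\cos\phi,\sin\phi)$. Use positively oriented orthonormal coordinates $(t,z)$ with $t=\langle\mathbf m;\mathbf p\rangle$. Since $\langle\mathbf n;\sigma(\mathbf p-\tau\mathbf u)\rangle-c=\kappa\tau-t$, the reflected density is a constant plus $[f]_e$ times the indicator of $t<\kappa\tau$. Up to a smooth function, $T_f(\tau)$ is thus

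$$[f]_e\int_{-\infty}^{\kappa\tau}I(\tau,t)\,dt,\qquad I(\tau,t)\equiv\int w(\tau,t,z)f(t,z)\,dz.$$

Here $w$ is smooth, vanishes unless $(t,z)$ is near the origin, and has $w(0,0,0)=2s^2$.

Ray $j$ lies on the line $z=t\tan(\alpha_j-\phi)$, whose slope is finite by condition 1. Put

$$\Gamma_j(\tau,t)\equiv\int_{t\tan(\alpha_j-\phi)}^\infty w\,dz,$$

and let $f_0$ be the value of $f$ in the sector containing the negative $z$-axis. For $t>0$ we have $I=f_0\int w\,dz+\sum\gamma_j\Gamma_j$, summed over the rays in $t>0$. For $t<0$ we have $I=f_0\int w\,dz-\sum\gamma_j\Gamma_j$, summed over the other rays.

These two smooth expressions differ by the full sum $\sum_j\gamma_j\Gamma_j$. At $t=0$ this sum vanishes, and its $t$-derivative is $w(\tau,0,0)C_f(\phi)$. Consequently

$$T_f(\tau)=\text{(smooth function)}+s^2\kappa^2\,[f]_e\,C_f(\phi)\max(\tau,0)^2+O(|\tau|^3).$$

The same calculation applies to $g$, and $T_f=T_g$. Hence the two sides of (3) agree at $\phi$. As $\mathbf y$ moves along $e$, the angle $\phi$ sweeps an interval. Both sides are rational in $\tan\phi$, so (3) follows.

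*(d) Conclusion.* Choose $\phi_0$, not a pole, with $C_f(\phi_0)\ne0$, and put $\lambda\equiv C_g(\phi_0)/C_f(\phi_0)$. By (3), the function $f-\lambda g$ can jump only across lines through the origin. It is therefore constant along almost every ray from the origin, and it vanishes far away. So $f=\lambda g$ almost everywhere, and comparing total masses gives $\lambda=1$. ∎

## 3 Biobjective Identification

### 3.1 Formulation

The *efficiency function* of a population is

$$G_\mu(\mathbf x)\equiv\int\|\mathbf x-\mathbf p\|^2d\mu(\mathbf p).$$

Knowing it is equivalent to knowing the centroid and $\int\|\mathbf p\|^2d\mu$. Since twins share both $F$ and $G$, they have the same Gini coefficient $F/2G$ of squared distances at every site. In every feasible region they also have the same bicriteria plot, tradeoff curves and Pareto-sets, whether the facility is attractive or obnoxious.

Write $\hat\mu(\boldsymbol\xi)\equiv\int e^{-i\langle\boldsymbol\xi;\mathbf p\rangle}d\mu(\mathbf p)$, and likewise for functions. A population density $k$ has *bandwidth* $b$ if $\hat k(\boldsymbol\xi)=0$ for $\|\boldsymbol\xi\|\ge b$. An example with $b=4\sqrt2$ is

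$$k_0(x_1,x_2)\equiv\frac9{4\pi^2}\left(\frac{\sin x_1\,\sin x_2}{x_1x_2}\right)^4.$$

Its centroid is the origin and its second moment is $3/2$.

### 3.2 Constructing twins

The construction rests on the fact that the weight $d(\mathbf p,l)^2$ in (2) is a polynomial in $\mathbf p$.

**Proposition 5** *Let $k$ be a population density of bandwidth $b$. Let $h$ be real, measurable and not almost everywhere zero, with $|h|\le k$ and $\hat h(\boldsymbol\xi)=0$ for $\|\boldsymbol\xi\|\le b$. Then $k+h$ and $k-h$ are the densities of twins.*

**Proof** Since $\hat h$ vanishes near the origin, all moments of $h$ of order at most two vanish. So $k\pm h$ are population densities with the same $G$. Also

$$A(k+h,k+h)-A(k-h,k-h)=4A(h,k).$$

By Proposition 1 it remains to show that $A(h,k)=0$.

Fix $l$ and put $g(\mathbf p)\equiv d(\mathbf p,l)^2k(\sigma_l\mathbf p)$, an integrable function. Composition with $\sigma_l$ reflects the Fourier transform and multiplies it by a phase. Multiplication by a polynomial applies a differential operator to the transform. Hence $\hat g(\boldsymbol\xi)=0$ for $\|\boldsymbol\xi\|>b$.

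By Fourier inversion $g$ and $k$ are essentially bounded, so $g,h\in L^2$. As $\hat h\,\overline{\hat g}=0$, Parseval's identity gives $A(h,k)(l)=\int hg=0$. ∎

**Proposition 6** *Let $k$ be a population density of bandwidth $b$. Cover the plane with a chessboard, in any position and orientation, whose squares have side $\delta\le\pi/(\sqrt2\,b)$. Then each colour holds half of the inhabitants, and the two halves, normalized to mass one, are twins.*

**Proof** Let $\chi$ be $1$ on the white squares and $-1$ on the black ones. In axes parallel to the board, its Fourier series contains only the frequencies $(\pi/\delta)(i,j)$ with $i$ and $j$ odd. Every such frequency $\boldsymbol\eta$ has norm at least $\sqrt2\pi/\delta\ge2b$. So $\hat k(\boldsymbol\xi-\boldsymbol\eta)=0$ whenever $\|\boldsymbol\xi\|\le b$.

The Fejér means of $\chi$ are bounded by 1 and converge to $\chi$ off the grid lines. By dominated convergence, $h\equiv k\chi$ satisfies the assumptions of Proposition 5. The densities $k+h$ and $k-h$ equal $2k$ on one colour and $0$ on the other. ∎

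The squares need not be microscopic. For $k_0$ we may take $\delta=\pi/8\approx0.393$, while the root mean square radius is $\sqrt{3/2}\approx1.225$. Rescaling this example gives twins near any population.

**Proposition 7** *For every population $\mu$ and every $\varepsilon>0$ there are twins on the two colours of a chessboard, each obtained from $\mu$ by moving its inhabitants a root mean square distance $\varepsilon\sqrt{3/2}$.*

**Proof** Put $k_\varepsilon(\mathbf p)\equiv\varepsilon^{-2}k_0(\mathbf p/\varepsilon)$, and take squares of side $\varepsilon\pi/8$. Proposition 6 shows that $(\mu*k_\varepsilon)(1\pm\chi)$ are twins. They arise by spreading the inhabitants at each $\mathbf q$ with density $k_\varepsilon(\mathbf p-\mathbf q)(1\pm\chi(\mathbf p))$. By the two preceding proofs, the factor $1\pm\chi$ changes no moment of order at most two. So this density has mass one and second moment $3\varepsilon^2/2$ about $\mathbf q$. ∎

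Finite populations in general position also approximate every population in this sense. Thus the populations with a twin and those without one are both dense.

The ambiguity is not limited to pairs. Put $h_0\equiv k$ and $h_j\equiv2^{-j}k\cos(2bjx_1)$ for $j\ge1$. The transform of $h_j$ vanishes unless $\big|\,\|\boldsymbol\xi\|-2bj\,\big|<b$. The proof of Proposition 5 then gives $A(h_i,h_j)=0$ for $i\ne j$. Hence the uncountably many densities $k\pm h_1\pm h_2\pm\cdots$ all share the same $F$ and $G$.

### 3.3 Monocentric populations

#### 3.3.1 Recovering the low frequencies

Rotationally symmetric populations with the same $G$ have the same centre, which we take as the origin. We show that among such populations the vanishing of $\hat h$ near the origin, assumed in Proposition 5, is necessary.

Let $J_0,J_2$ be the Bessel functions of the first kind. For $a,y\ge0$ put

$$E_a(y)\equiv J_0(2\sqrt{ay})=\sum_{m\ge0}\frac{(-ay)^m}{m!^2},\qquad\Phi_\mu(y)\equiv\int E_{\|\mathbf p\|^2}(y)\,d\mu(\mathbf p).$$

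For monocentric $\mu$ we have $\Phi_\mu(y)=\hat\mu(\boldsymbol\xi)$ when $\|\boldsymbol\xi\|=2\sqrt y$. With $D\equiv y\,d/dy$, the series gives $D^2E_a=-ayE_a$. Since $|E_a|\le1$, it follows that

$$|E_a-1|,\ |DE_a|,\ |D^2E_a|\le ay.\tag{4}$$

Define the symmetric bilinear operators

$$W(H,K)\equiv K\,D^2H-2\,DH\,DK+H\,D^2K,$$

$$R(H,K)(y)\equiv2W(H,K)(y)-D(HK)(y)-\int_0^yW(H,K)(z)\,\frac{dz}z,$$

and the test function

$$\psi_y(t)\equiv y\,t\,J_2(2t\sqrt y)=\sum_{N\ge2}\frac{(-y)^N\,t^{2N-1}}{N!\,(N-2)!}.$$

The following identity turns the equity function into an equation for $\Phi_\mu$.

**Proposition 8** *For every monocentric population $\mu$ and every $y>0$,*

$$R(\Phi_\mu,\Phi_\mu)(y)=\int\psi_y\big(2d(\mathbf 0,l)\big)\,d\beta_\mu(l).$$

**Proof** Put $a\equiv\|\mathbf p\|^2$, $c\equiv\|\mathbf q\|^2$ and $t\equiv2d(\mathbf 0,l_{\mathbf{pq}})=|a-c|/\|\mathbf p-\mathbf q\|$. The right side is

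$$\iint2\|\mathbf p-\mathbf q\|\,\psi_y(t)\,d\mu\,d\mu.$$

Its integrand is bounded by $2y|a-c|$ in absolute value. By symmetry we may first average over the angle between $\mathbf p$ and $\mathbf q$. Denote this average by a bar.

Let $a>c$ and $j\ge1$. Parseval's identity for the binomial series of $(1-z)^{-j}$ gives

$$\overline{\|\mathbf p-\mathbf q\|^{-2j}}=a^{-j}\,{}_2F_1(j,j;1;c/a).$$

Euler's transformation states that ${}_2F_1(j,j;1;z)=(1-z)^{1-2j}\sum_i\binom{j-1}i^2z^i$. Taking $j=N-1$, we obtain

$$\overline{\|\mathbf p-\mathbf q\|\,t^{2N-1}}=(a-c)^2\sum_{i=0}^{N-2}\binom{N-2}i^2a^ic^{N-2-i}.\tag{5}$$

This also holds for $a<c$ by symmetry, and trivially for $a=c$.

For $m+n=N$, the coefficient of $a^mc^n$ in (5) is $(N-2)!^2/(m!\,n!)^2$ times

$$m^2(m-1)^2-2m^2n^2+n^2(n-1)^2=\frac{N-1}2\Big((2N-1)(m-n)^2-N^2\Big).$$

Since $t\le\sqrt a+\sqrt c$, the series for $\psi_y$ may be averaged term by term. Thus

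$$\overline{2\|\mathbf p-\mathbf q\|\psi_y(t)}=\sum_{N=m+n\ge2}\left(2(m-n)^2-N-\frac{(m-n)^2}N\right)\frac{(-ay)^m}{m!^2}\,\frac{(-cy)^n}{n!^2}.$$

Now $W(y^m,y^n)=(m-n)^2y^N$. So $R(y^m,y^n)$ is $y^N$ times the factor in large parentheses when $N\ge2$, and it is zero when $N\le1$. The sum therefore equals $R(E_a,E_c)(y)$. Integrating in $\mathbf p$ and $\mathbf q$ gives the claim, the interchanges being justified by (4) and the finite second moment. ∎

**Proposition 9** *Let $\mu,\nu$ be monocentric populations with the same $F$ and $G$. Then $\hat\mu=\hat\nu$ on every disc about the origin in which $\hat\mu$ has no zero. In particular the transforms agree near the origin.*

**Proof** Put $H\equiv\Phi_\mu-\Phi_\nu$ and $K\equiv(\Phi_\mu+\Phi_\nu)/2$. Propositions 1 and 8 give $R(H,K)=0$. The function

$$\eta(y)\equiv\frac{D^2H}y=H'+yH''=-\int\|\mathbf p\|^2E_{\|\mathbf p\|^2}(y)\,d(\mu-\nu)(\mathbf p)$$

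extends continuously to $y=0$, and $\eta(0)=0$ because $G_\mu=G_\nu$.

Let $M(y)\equiv\max_{[0,y]}|\eta|$. From $DH=\int_0^y\eta$ and $H(0)=0$ we get $|H'|\le M$ and $|H|\le yM$. By (4), each of $K-1$, $DK$ and $D^2K$ is $O(y)$. Hence, writing $W$ for $W(H,K)$,

$$W=D^2H+O(y^2M),\qquad D(HK)=DH+O(y^2M),\qquad\int_0^yW\,\frac{dz}z=DH+O(y^2M).$$

The equation $R(H,K)=0$ now reads $D^2H-DH=O(y^2M)$, that is, $H''=O(M)$. As $H'(0^+)=0$, this gives $H'=O(yM)$ and then $\eta=O(yM)$. So $M(y)\le CyM(y)$ for some constant $C$, and $H$ vanishes near $0$.

Next suppose that $H=0$ on $[0,y_1]$, where $y_1>0$ and $K(y_1)=\Phi_\mu(y_1)\ne0$. For $y$ slightly above $y_1$, both $H$ and $DH$ are $O((y-y_1)M)$. Therefore

$$0=R(H,K)=2yK\eta+O((y-y_1)M).$$

So $M(y)\le C(y-y_1)M(y)$, and $H$ vanishes somewhat beyond $y_1$. The initial interval on which $H=0$ can thus end only at a zero of $\Phi_\mu$. ∎

For instance, the circular normal density and the negative exponential density of Clark(1951) have positive transforms, so they have no monocentric twins.

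#### 3.3.2 Determination of the ambiguous cases

Combining Propositions 5 and 9 tells us which symmetric redistributions of inhabitants can escape both criteria.

**Proposition 10** *Let $h$ be a real, measurable, rotationally symmetric function, not almost everywhere zero, with $|h(\mathbf p)|\le C(1+\|\mathbf p\|)^{-5}$. Some multiple of $h$ is the difference of two monocentric twins if and only if $\hat h$ vanishes near the origin.*

**Proof** Necessity is Proposition 9. Conversely, let $\hat h=0$ for $\|\boldsymbol\xi\|\le b$. Rescaling $k_0$ and averaging over rotations gives a monocentric density $k_1$ of bandwidth $b$. Let $\rho$ be the population density proportional to $(1+\|\mathbf p\|)^{-5}$. Then $k\equiv\rho*k_1$ is a monocentric population density of bandwidth $b$.

Since $1+\|\mathbf p-\mathbf q\|\le(1+\|\mathbf p\|)(1+\|\mathbf q\|)$, we have

$$k(\mathbf p)\ge\rho(\mathbf p)\int(1+\|\mathbf q\|)^{-5}k_1(\mathbf q)\,d\mathbf q.$$

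So $|\varepsilon h|\le k$ for some $\varepsilon>0$, and Proposition 5 applies. ∎

We can also determine how thin the outskirts of monocentric twins may be. We use Levinson's theorem in the following form: see Koosis(1988), Section VII.A. If $\lambda$ is a finite signed measure on $\mathbb R$ with

$$\int_1^\infty r^{-2}\log|\lambda|([r,\infty))\,dr=-\infty,$$

and $\hat\lambda$ vanishes on an interval, then $\lambda=0$.

**Proposition 11** *Let $\Lambda:[0,\infty)\to[0,\infty)$ be nondecreasing. There are monocentric twins that both integrate $e^{\Lambda(\|\mathbf p\|)}$ if and only if*

$$\int_1^\infty\frac{\Lambda(r)}{r^2}\,dr<\infty.\tag{6}$$

**Proof** Let $\mu,\nu$ be such twins, and let $\lambda$ be the projection of $\mu-\nu$ on the first axis. Then $|\lambda|([r,\infty))\le Ce^{-\Lambda(r)}$, and $\hat\lambda$ vanishes near $0$ by Proposition 9. If (6) fails, then $\lambda=0$. So $\hat\mu=\hat\nu$ on an axis, hence everywhere by symmetry, a contradiction.

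Now assume (6). We follow the product construction of Ingham(1934). For $j\ge1$ put $r_j\equiv\inf\{r\ge1\mid\Lambda(r)\ge j\}$, omitting any $j$ for which the set is empty. Then

$$\sum_j\frac1{r_j}=\int_1^\infty\frac{\#\{j\mid r_j<r\}}{r^2}\,dr\le\int_1^\infty\frac{\Lambda(r)}{r^2}\,dr<\infty.$$

So the sum of independent uniform variables on the intervals $[-e/r_j,e/r_j]$ is bounded. Its characteristic function is

$$S(t)\equiv\prod_j\frac{\sin(et/r_j)}{et/r_j}.$$

For $|t|\ge1$, each factor with $j\le\Lambda(|t|)$ has modulus at most $1/e$. Hence $|S(t)|\le Ce^{-\Lambda(|t|)}$ for all $t$.

The nonnegative function $k_0(\mathbf x)S(2x_1)^2S(2x_2)^2$ therefore has a Fourier transform of bounded support, and is at most $Ck_0(\mathbf x)e^{-\Lambda(\|\mathbf x\|)}$. Normalize it and average over rotations. This gives a monocentric population density $k$, of some bandwidth $b$, that integrates $e^{\Lambda(\|\mathbf p\|)}$.

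The function $J_0(2b\|\mathbf p\|)$ is an average of plane waves with frequencies of norm $2b$. So $h(\mathbf p)\equiv k(\mathbf p)J_0(2b\|\mathbf p\|)$ satisfies the assumptions of Proposition 5, and $k\pm h\le2k$ are the required twins. ∎

Monocentric twins can thus have tails as light as $\exp(-r^\alpha)$ for any $0<\alpha<1$. They cannot both have exponential tails, and in particular they cannot both live in a bounded region.

## 4 Concluding remarks

The equity and efficiency functions do not in general determine the population, and the failure occurs arbitrarily close to any given population. Equity alone nevertheless suffices for two standard descriptions of demand: four or more residences in general position, and polygonal zones. The chessboard identity uses both the squared distances and the dimension. Each contributes one factor $d(\mathbf p,l)$ to (2), and only their product is a polynomial.

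Some cases are not settled here. We have not classified the finite populations outside general position that have twins. They exist: a regular polygon with an odd number of equally weighted vertices is a twin of its reflection in the centre. This example also shows that rotational symmetry cannot be dropped from Propositions 9 and 11.

Proposition 4 and the results of Section 3.3 compare populations only within their respective classes. We do not know whether two arbitrary densities of bounded support can be twins.

Lastly, all our results assume exact knowledge of the criteria on the whole plane. Recovery from approximate values, or from values in one bounded feasible region, requires further study.
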